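# Tight statistical limits of spherical losses and related exact updates in a Gaussian softmax model

Claude

*Autonomous unpublished manuscript*

## Abstract

An output layer with $D$ classes and $d$ inputs can be trained exactly in $O(d^2)$ time per example if its loss is *spherical*. We determine how much data this costs when the aim is to learn a softmax. In our model, hidden vectors are Gaussian, the class embeddings are nearly orthogonal with a fixed norm $\sigma$, and $D$ is a superlinear power of $d$. The sample size tends to infinity first, and then $d$ does.

We consider every update rule that is Fisher consistent and that moves only the target's row and $k$ directions shared by all examples. For $k=d^\kappa$, with $\kappa\ge1$ and $k$ polynomially smaller than $Dd$, the best efficiency relative to log-softmax tends to
$$\Pr[\mathrm{Poisson}(\sigma^2)<\lfloor\kappa\rfloor].$$
We also classify the smooth spherical losses that are Fisher consistent for the softmax. One of them has a local minimizer with efficiency $(1+\sigma^2)e^{-\sigma^2}$, which no rule with $\kappa<3$ can exceed.

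## 1 Introduction

The log-softmax gradient of a large output layer changes all $Dd$ weights. Vincent, de Brébisson and Bouthillier [1] avoid this cost for *spherical* losses, which see the output vector only through its sum, its squared norm and its target coordinate. Outside the target's row, the gradient of such a loss lies in a space of $O(d^2)$ directions, and their algorithm moves along these directions implicitly. They leave open how giving up log-softmax affects the learned embeddings. Two lines of work bear on this question:

- *Experiments with spherical losses.* Spherical bounds on log-softmax, the spherical and Taylor softmax [2], and the Z-loss [3] have all been tested. In [2], log-softmax won on the problems with many classes, for reasons that were left open.
- *Estimators without a normalizer.* The exponential of minus the centered target logit is a spherical loss that does recover a softmax. Versions of it appear in multiclass boosting [4], inverse importance sampling [5] and interaction screening [6, 7]; see [8] for a unified account. These works give consistency, covariance formulas and upper bounds on sample size for particular families of estimators.

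To our knowledge, neither line of work gives a lower bound for all consistent spherical losses or identifies the best one. We do both, in a Gaussian model with many classes. Our lower bound uses only consistency and the number of shared directions. It therefore also covers higher moments, wider layers and updates that are not gradients, and it is tight at each polynomial budget.

As in [9, 10], we compare estimators by their asymptotic covariance. Staircases indexed by polynomial degree are known for the approximation error of random features [11], and one step of our proof adapts a Gram matrix argument from that literature [12].

Section 2 sets up the problem and states the main theorem. Section 3 derives the optimal spherical loss. Section 4 treats general rules and proves the lower bounds. Section 5 compares them with negative sampling.

## 2 The problem

### 2.1 Definitions and setup

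#### Notation

- $e_j$ is a coordinate vector, $\mathbf 1\in\mathbb R^D$ is the all-ones vector, and $\Pi=I-\mathbf 1\mathbf 1^T/D$.
- For an output $o\in\mathbb R^D$, put $\mu=\mathbf 1^To/D$, $z=\Pi o$, $v=\|z\|^2/D$ and $Z=\sum_je^{z_j}$. Jensen's inequality gives $Z\ge D$.
- The softmax is $p_j=e^{z_j}/Z$, and $\rho_j=Dp_j$.
- $\Theta=\{\Delta\in\mathbb R^{D\times d}:\mathbf 1^T\Delta=0\}$. Its dimension is $N=(D-1)d$.
- Matrices and operators carry the Frobenius (Hilbert–Schmidt) norm unless we say otherwise.

#### Data model

Fix $\sigma>0$ and $\alpha>1$. Let $d\to\infty$ with $D=d^{\alpha+o(1)}$. The true matrix $W$ has rows $w_j$ of norm $\sigma$, whose cosines $t_{ij}=w_i^Tw_j/\sigma^2$ satisfy
$$\max_{i\ne j}|t_{ij}|\le d^{-1/2+o(1)}.\tag{1}$$
Independent uniformly random directions satisfy (1) with probability tending to one.

An example consists of $h\sim\mathcal N(0,I_d)$ and a class $c$ drawn from the softmax of $o=Wh$. We estimate $\Pi W$, the identifiable part of $W$, from $n$ independent examples. The score and the Fisher information in direction $\Delta$ are
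$$S_\Delta=(\Delta h)_c-p^T\Delta h,\qquad F(\Delta)=\mathbb E S_\Delta^2 .$$

#### Training rules

A rule trains a $D\times d'$ parameter matrix, where $d'$ is arbitrary. Let $G(h,c)$ be its update direction at the parameter value that represents $W$. The rule has **$k$ shared directions** if
$$G(h,c)=e_c\,u(h,c)^T+X(h,c),\qquad X(h,c)\in\mathcal B,\qquad \dim\mathcal B\le k,\tag{2}$$
with both terms square integrable. The subspace $\mathcal B$ may depend on the parameters, but not on the example.

For a spherical loss, (2) holds with $\mathcal B=\{WA+\mathbf 1\omega^T:A=A^T,\ \omega\in\mathbb R^d\}$. Thus $k\le d^2$ once $d\ge3$.

The rule is **consistent** if $\mathbb E[G\mid h]=0$ almost surely. If this fails, the truth is not a stationary point of the expected update under some distribution of $h$, even one whose density is within a factor two of the Gaussian.

#### Sample overhead

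Suppose we fit the parameters by making the average update vanish, and then apply a differentiable decoder. Under the usual regularity conditions, the estimate is
$$\hat W=\Pi W+\frac1n\sum_{l=1}^nMG(h_l,c_l)+o_P(n^{-1/2})$$
for a linear map $M$ into $\Theta$. Differentiating $\mathbb EG=0$ along the model gives
$$\mathbb E[MG\;S_\Delta]=\Delta\qquad\text{for all }\Delta\in\Theta.\tag{3}$$

Formally, a *rule* is any pair $(G,M)$ satisfying (3), and its **overhead** is
$$R=\mathbb E\,F(MG)/N.$$
The excess cross-entropy of $\hat W$, multiplied by $2n$, converges in law to a variable of mean $NR$. Log-softmax has $R=1$. So a rule asymptotically needs $R$ times as many examples as log-softmax, and $1/R$ is its efficiency.

For our constructions we use the following classical result [13, Theorems 5.41 and 5.42]. Suppose a smooth loss has third derivatives dominated near the truth by an integrable function. Suppose that at the truth its negative gradient $G$ is square integrable with mean zero, and its mean Hessian $J$ is positive definite. Then, with probability tending to one, the empirical loss has a local minimizer whose error is $n^{-1}\sum_lJ^{-1}G(h_l,c_l)+o_P(n^{-1/2})$. The derivatives of our losses are locally bounded by $Ce^{C\|h\|}$, so the integrability conditions hold.

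### 2.2 The easy part: the normalizer concentrates

Write $A_j\approx B_j$ if $\max_j\mathbb E|A_j-B_j|^m\to0$ for every fixed $m\ge1$. By Cauchy–Schwarz, this implies that $\mathbb E[(A_j-B_j)hh^T]\to0$ in operator norm, uniformly in $j$. Put $\tilde\rho_j=e^{o_j-\sigma^2/2}$.

**Lemma 1.** *We have $z_j\approx o_j$, $e^{-z_j}\approx e^{-o_j}$, $v\approx\sigma^2$, $D/Z\approx e^{-\sigma^2/2}$ and $\rho_j\approx\tilde\rho_j$. There is an event $\Omega$, determined by $h$ and of probability $1-o(1)$, on which for all $j$*
$$v\ge\sigma^2/2,\qquad |o_j|\le2\sigma\sqrt{\log D},\qquad \rho_j\le(1+o(1))\tilde\rho_j\le d^{o(1)}.$$

*Proof.* The averages over $j$ of $o_j$, $o_j^2$ and $\tilde\rho_j$ have means $0$, $\sigma^2$ and $1$. Their variances are the averages over $(i,j)$ of $\sigma^2t_{ij}$, $2\sigma^4t_{ij}^2$ and $e^{\sigma^2t_{ij}}-1$. These tend to zero by (1).

Since $\rho_j=D\tilde\rho_j/\sum_i\tilde\rho_i$, all five approximations hold in probability. Every moment involved is uniformly bounded, because $z_j$ is centered Gaussian with variance at most $4\sigma^2$, $D/Z\le1$ and $\rho_j\le e^{z_j}$. The approximations therefore hold in every $L^m$. Finally, the bound on $\max_j|o_j|$ fails with probability at most $2/D$. ∎

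In particular, in operator norm,
$$\mathbb E[\rho_jhh^T]=I+w_jw_j^T+o(1).\tag{4}$$
Likewise $\mathbb E[\rho_j\log\rho_j]\to\sigma^2/2$, so the true model has perplexity $(1+o(1))De^{-\sigma^2/2}$.

### 2.3 The hard part: optimizing over all rules

For an integer $r\ge1$, let
$$\pi_r=e^{-\sigma^2}\sum_{i=0}^{r-1}\frac{\sigma^{2i}}{i!}=\Pr[\mathrm{Poisson}(\sigma^2)<r].$$
Call a loss $\ell_c(o)$ *proper* if, for every non-constant $o$, the function $o'\mapsto\sum_cp_c(o)\ell_c(o')$ is minimized at $o$.

**Theorem 1.** *In the model of Section 2.1, fix an integer $r\ge1$ and $\varepsilon>0$.*

*(a) Every consistent rule with $k\le d^{-\varepsilon}\min(d^{r+1},Dd)$ shared directions has $R\ge(1-o(1))/\pi_r$. The $o(1)$ is uniform over rules.*

*(b) Some consistent rule with at most $d^r$ shared directions has $R\le(1+o(1))/\pi_r$. It minimizes a convex loss on $O(d^r)$ features, takes exact gradient steps in $O(d^r)$ time, and decodes once after training.*

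*(c) The spherical loss*
$$\ell^*_c(o)=e^{-z_c}\Big(2+\frac{\sigma^2+v}{2}+z_c\Big)\tag{5}$$
*is consistent. Its local minimizer near the truth has $R\le(1+o(1))/\pi_2$, with no added features and no decoding.*

*(d) Every smooth proper spherical loss on $o=Wh$ has $R\ge(1-o(1))/\pi_1$. The loss $e^{-z_c}$ attains this bound.*

By (a) and (b), for $1\le\kappa<\alpha+1$ the least overhead with $d^\kappa$ shared directions tends to $1/\pi_{\lfloor\kappa\rfloor}$. The first steps are as follows.

| Budget (with $\kappa<\alpha+1$) | Limiting overhead | At perplexity $D/10$ | At perplexity $D/100$ |
|---|---|---|---|
| $1\le\kappa<2$ | $e^{\sigma^2}$ | 100 | 10,000 |
| $2\le\kappa<3$ | $e^{\sigma^2}/(1+\sigma^2)$ | 17.8 | 979 |
| $3\le\kappa<4$ | $e^{\sigma^2}/(1+\sigma^2+\sigma^4/2)$ | 6.2 | 190 |

## 3 An optimal spherical loss for learning a softmax

### 3.1 Finding all consistent spherical losses

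After a change of variables, a spherical loss has the form $\ell_c(o)=\lambda_c(\mu,v,z_c)$. We allow $\lambda_c$ to depend on the class, and assume it is smooth for $v>0$.

**Theorem 2.** *Let $D\ge5$. A smooth spherical loss satisfies $\sum_cp_c(o)\nabla\ell_c(o)=0$ at every non-constant $o$ if and only if, on such $o$,*
$$\ell_c(o)=e^{-z_c}\big(\varphi(v)+2\varphi'(v)z_c\big)+\gamma_c$$
*for a smooth function $\varphi$ and constants $\gamma_c$.*

*Proof.* Fix $(\mu,v)$, so that $z$ ranges over a sphere of dimension $D-2$.

We first prove a claim. Suppose the $f_j$ are smooth and $(f_j(z_j))_j=A(z)\mathbf 1+B(z)z$ throughout this sphere. Then $A$ and $B$ are constant.

Take a point with distinct coordinates and a tangent vector $\tau$ supported on three coordinates. For each of the other indices $j$, differentiation gives $dA(\tau)+z_j\,dB(\tau)=0$. There are at least two such indices, so $dA(\tau)=dB(\tau)=0$. Tangent vectors supported on the sets $\{1,2,i\}$ span the tangent space. Points with distinct coordinates are dense and the sphere is connected, so the claim follows.

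Now $\nabla\mu=\mathbf 1/D$, $\nabla v=2z/D$ and $\nabla z_c=\Pi e_c$. The hypothesis therefore puts the vector $(e^{z_j}\partial_3\lambda_j)_j$ in the span of $\mathbf 1$ and $z$. By the claim and integration,
$$\lambda_j(\mu,v,x)=e^{-x}(\varphi+\beta x)+\gamma_j,$$
where $\varphi$, $\beta$ and $\gamma_j$ are smooth functions of $(\mu,v)$.

Substitute this into the hypothesis and use $\sum_cz_c=0$. The components along $\mathbf 1$ and $z$ become
$$D\,\partial_\mu\varphi+\sum_ce^{z_c}\partial_\mu\gamma_c=0,\qquad 2\,\partial_v\varphi-\beta+\frac2D\sum_ce^{z_c}\partial_v\gamma_c=0 .$$
If a sum $\sum_c\theta_ce^{z_c}$ is constant on the sphere, its gradient lies in the span of $\mathbf 1$ and $z$. The claim then makes each $\theta_ce^x$ affine on an interval, so $\theta=0$.

Hence the two equations hold exactly when the $\gamma_c$ are constant, $\partial_\mu\varphi=0$ and $\beta=2\partial_v\varphi$. This proves both directions. ∎

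Put $a=\varphi-2\varphi'$ and $b=2\varphi'$. These losses have
$$-\nabla\ell_c=e^{-z_c}\Big[(a+bz_c)\,\Pi e_c-\frac2D(\varphi'+2\varphi''z_c)\,z\Big].\tag{6}$$
Thus the target receives the weight $e^{-z_c}$ times an affine function of $z_c$. The next section gives the polynomial of each degree that will turn out to be the best such factor.

### 3.2 A polynomial weight

Let $x$ be standard normal and let $\mathrm{He}_i$ be the monic Hermite polynomials. We use $\mathrm{He}_i'=i\,\mathrm{He}_{i-1}$ and
$$\mathbb E[\mathrm{He}_i(x)\mathrm{He}_l(x)]=i!\,\delta_{il},\qquad \mathbb E\,\mathrm{He}_i(x+\sigma)=\sigma^i,\qquad \mathbb E[f(x+\sigma)e^{-\sigma x-\sigma^2/2}]=\mathbb Ef(x).$$
Define
$$\Lambda(y)=\sum_{i=0}^{r-1}\frac{\sigma^i}{i!}\,\mathrm{He}_i\Big(\frac y\sigma+\sigma\Big),\qquad g(x)=\Lambda(\sigma x)\,e^{-\sigma x-\sigma^2/2}.$$
Differentiating $\Lambda$ replaces $r$ by $r-1$. The identities above give
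$$\mathbb E\Lambda(\sigma x)=\mathbb E\big[\Lambda(\sigma x)^2e^{-\sigma x-\sigma^2/2}\big]=e^{\sigma^2}\pi_r,\qquad \mathbb E\Lambda''(\sigma x)\ge0,\tag{7}$$
and
$$\mathbb E\big[e^{\sigma x-\sigma^2/2}g(x)^2\big]=\pi_r,\qquad \mathbb E[(1-g(x))f(x)]=0\quad\text{for polynomials }f\text{ of degree}<r.\tag{8}$$
For the last identity, take $f(x)=\mathrm{He}_i(x+\sigma)$ with $i<r$. Both $\mathbb Ef$ and $\mathbb E[gf]$ then equal $\sigma^i$.

### 3.3 Computing the overhead

**Lemma 2.** *Suppose that $\nu_j(h)\approx\Lambda(o_j)$, and let*
$$G_\nu=e^{-z_c}\,\Pi\,\mathrm{diag}(\nu)\,\Pi e_c\,h^T.$$
*Then $\mathbb E[G_\nu\mid h]=0$. For large $d$, the map $J\Delta=\mathbb E[G_\nu S_\Delta]$ is positive definite on $\Theta$, and the rule $(G_\nu,J^{-1})$ has $R\le(1+o(1))/\pi_r$.*

*Proof.* Consistency follows from $p_ce^{-z_c}=1/Z$ and $\Pi\mathbf 1=0$. For $\Delta\in\Theta$ we then have
$$J\Delta=\Pi\,\mathbb E\big[Z^{-1}\mathrm{diag}(\nu)\,\Delta hh^T\big].\tag{9}$$
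So $J$ is the compression to $\Theta$ of a block diagonal operator with blocks $J_j=\mathbb E[\nu_jhh^T/Z]$. Lemma 1 and Gaussian integration by parts give, in operator norm,
$$DJ_j=e^{-\sigma^2/2}\big(\mathbb E[\Lambda(o_j)]\,I+\mathbb E[\Lambda''(o_j)]\,w_jw_j^T\big)+o(1).$$
By (7), $J\succeq\lambda I$ with $\lambda=(1-o(1))e^{\sigma^2/2}\pi_r/D$.

Split $G_\nu=G_0+Y$, where
$$G_0=e^{-z_c}\nu_c\,e_ch^T,\qquad Y=-D^{-1}e^{-z_c}(\nu_c\mathbf 1+\Pi\nu)h^T .$$
Bounded moments and $Z\ge D$ give $\mathbb E\|Y\|^2=O(d/D)$. The second moment operator of $G_0$ is block diagonal, with blocks
$$D^{-1}\Big(\mathbb E\big[e^{-o_j-\sigma^2/2}\Lambda(o_j)^2hh^T\big]+o(1)\Big).$$
By (7), the expectation acts as $e^{\sigma^2}\pi_r$ on $w_j^\perp$, and it is bounded along $w_j$. These blocks therefore have operator norm $O(1/D)$, and
$$\mathbb E\|G_\nu\|^2=(1+o(1))\,d\,e^{\sigma^2}\pi_r.$$

Write $\Delta_j$ for row $j$ of $\Delta$. By (4),
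$$F(\Delta)\le\mathbb E(\Delta h)_c^2\le\frac1D\Big((1+o(1))\|\Delta\|^2+\sum_j(w_j^T\Delta_j)^2\Big).$$
Apply this to $\Delta=J^{-1}\Pi G_\nu$. The last sum is $\|LG_\nu\|^2$ for a fixed linear map $L$ of rank at most $D$ and operator norm at most $\sigma/\lambda$. Its expectation is at most $2\sigma^2\lambda^{-2}\big(D\cdot O(1/D)+O(d/D)\big)=O(\lambda^{-2})$. Hence
$$\mathbb EF(J^{-1}G_\nu)\le(1+o(1))\frac{d\,e^{\sigma^2}\pi_r}{D\lambda^2}=(1+o(1))\frac{Dd}{\pi_r}.\qquad∎$$

### 3.4 Assembling the pieces: proof of Theorem 1(c)

The loss (5) is the case $\varphi(v)=2+(\sigma^2+v)/2$ of Theorem 2. By (6), its negative gradient in $W$ is $G_\nu$ with
$$\nu_j=1+\frac{\sigma^2+v}2+z_j\approx1+\sigma^2+o_j .$$
The right side is $\Lambda(o_j)$ for $r=2$. Differentiating $\mathbb EG_\nu=0$ along the model shows that the mean Hessian on $\Theta$ is $J$. Lemma 2 and the classical result of Section 2.1 finish the proof. ∎

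The algorithm of [1] applies to this loss unchanged. The number $\sigma$ in (5) is only a tuning constant, since Theorem 2 gives consistency for every value of it. The loss is unbounded below, which is why (c) concerns a local minimizer. Part (d) shows that no proper spherical loss does as well.

## 4 Generalizing to all rules with shared directions

### 4.1 Attaining every step: proof of Theorem 1(b)

Let $\Psi(h)$ list the monomials of degrees $1,\dots,r$. Their number is $d'=\binom{d+r}r-1$, which is at most $d^r$ for large $d$.

Train a matrix $W'$ with zero column sums, using the convex loss $e^{-z'_c}$, where $z'=\Pi W'\Psi(h)$. Its negative gradient is
$$G=e^{-z'_c}(e_c-\mathbf 1/D)\Psi(h)^T,$$
which has $d'$ shared directions. If $W'$ is stored as $V+\mathbf 1\omega^T$, as in [1], a step changes only $\omega$ and one row of $V$. It therefore costs $O(d')$.

The true parameter is $\Pi W$ padded with zeros, and the rule is consistent there. The mean Hessian acts on each row by the positive definite matrix $B=\mathbb E[\Psi\Psi^T/Z]$. So the error of the minimizer $\hat W'$ is, to first order, the sample average of $GB^{-1}$.

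To decode, use the degree-one block of $\hat W'$ to compute $z$, $Z$, $\nu_j=\Lambda(z_j)$ and the operator $J$ of (9). Then output
$$\hat W=J^{-1}\Pi\,\mathbb E_{h\sim\mathcal N(0,I)}\big[Z^{-1}\mathrm{diag}(\nu)\,\hat W'\Psi(h)h^T\big].$$
This step uses no further data, and we do not count its cost.

The decoder applies to $\hat W'$ a linear map that depends continuously on the degree-one block. By (9), that map always sends the padded $\Pi W$ to $\Pi W$. To first order we may therefore evaluate the map at the truth.

Write $\nu_j(h)h=T_j\Psi(h)$ for a fixed matrix $T_j$. Before applying $J^{-1}\Pi$, the map multiplies row $j$, viewed as a column, by $T_jB$. It thus sends $GB^{-1}$ to $J^{-1}G_\nu$, and Lemma 2 applies. ∎

For $r=1$ the decoder is the identity. This proves the last assertion of (d).

### 4.2 The lower bound: proof of Theorem 1(a)

We work in the space $L^2$ of functions of $(h,c)$, and write $P_{\mathcal A}$ for the orthogonal projection onto a subspace $\mathcal A$. Let $\mathcal G$ be the span of the entries of $G$, and let $\mathcal S=\{S_\Delta:\Delta\in\Theta\}$.

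#### Step 1: reducing to the overlap of two subspaces

Choose a basis $\Delta^1,\dots,\Delta^N$ of $\Theta$ with orthonormal scores, and write $MG=\sum_i\psi_i\Delta^i$. Then $\psi_i\in\mathcal G$ and $\sum_i\|\psi_i\|^2=NR$. By (3), $\langle\psi_i,P_{\mathcal G}S_{\Delta^i}\rangle=1$. Summing and applying Cauchy–Schwarz gives
$$R\ge N/\|P_{\mathcal G}P_{\mathcal S}\|^2.\tag{10}$$

#### Step 2: consistency ties every row to one small space

Write $X=\sum_{i\le k}\xi_i(h,c)B^i$ in a basis of $\mathcal B$. Let $\mathcal F$ be the span of the functions $\mathbb E[\xi_i\mid h]$, so that $\dim\mathcal F\le k$. Row $j$ of the consistency condition reads
$$p_j(h)\,u(h,j)=-\sum_i\mathbb E[\xi_i\mid h]\,B^i_j .$$
Hence the entries of $1_{c=j}u$ belong to
$$\mathcal U_j=\{1_{c=j}\,f(h)/p_j(h):f\in\mathcal F\}\cap L^2 .$$
These spaces are mutually orthogonal. Let $\mathcal U$ be their sum. Then $\mathcal G\subseteq\mathcal U+\mathrm{span}(\xi_i)$, and so
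$$\|P_{\mathcal G}P_{\mathcal S}\|^2\le k+\|P_{\mathcal U}P_{\mathcal S}\|^2.\tag{11}$$

#### Step 3: separating the classes

Let $\mathcal T=\{(\Delta h)_c:\Delta\in\mathbb R^{D\times d}\}$, and let $E_h$ denote conditional expectation given $h$. We have $\mathcal S=(I-E_h)\mathcal T$, and $P_{\mathcal S}$ agrees with $I-E_h$ on $\mathcal T$. Therefore
$$\|(I-P_{\mathcal T})P_{\mathcal S}\|^2=N-Dd+\|E_hP_{\mathcal T}\|^2\le\|E_hP_{\mathcal T}\|^2 .$$

For each $j$, let $y$ range over an orthonormal basis of $\mathbb R^d$ containing $\bar w_j=w_j/\sigma$. The functions $\tau_{j,y}=\sqrt D\,1_{c=j}\,y^Th$ form a basis of $\mathcal T$. By (4), their norms are bounded and their Gram matrix is at least $(1-o(1))I$. So for every bounded operator $A$,
$$\|AP_{\mathcal T}\|^2\le(1+o(1))\sum_{j,y}\|A\tau_{j,y}\|^2 .$$
Since $\|E_h\tau_{j,y}\|^2=\mathbb E[\rho_j^2(y^Th)^2]/D=O(1/D)$, we get $\|E_hP_{\mathcal T}\|^2=O(d)$.

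Now take $A=P_{\mathcal U}$. The $D$ terms with $y=\bar w_j$ contribute $O(D)$, so the triangle inequality gives
$$\|P_{\mathcal U}P_{\mathcal S}\|\le(1+o(1))\Big(\sum_j\sum_{y\perp w_j}\|P_{\mathcal U}\tau_{j,y}\|^2\Big)^{1/2}+O(\sqrt D).\tag{12}$$

#### Step 4: bounding one term

Fix $j$ and $y\perp w_j$. By the definition of $\mathcal U_j$,
$$\|P_{\mathcal U}\tau_{j,y}\|=\sup\big\{\mathbb E[f\,y^Th]:f\in\mathcal F,\ \mathbb E[f^2/\rho_j]\le1\big\}.$$
Put $x_j=\bar w_j^Th$, $\chi=1-g$ and $\chi_{j,y}=(y^Th)\chi(x_j)$. Decompose
$$y^Th=1_{\Omega^c}\,y^Th+1_\Omega\,(y^Th)g(x_j)+1_\Omega\,\chi_{j,y}.$$
We bound the inner product of an admissible $f$ with each piece by Cauchy–Schwarz.

- The first is at most $\mathbb E[1_{\Omega^c}\rho_j(y^Th)^2]^{1/2}=o(1)$, because all moments are bounded.
- The second is at most $\mathbb E[1_\Omega\,\rho_j(y^Th)^2g(x_j)^2]^{1/2}\le(1+o(1))\sqrt{\pi_r}$. This uses Lemma 1, equation (8), and the independence of $y^Th$ and $x_j$.
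- The third is at most $\|1_\Omega f\|\,\|P_{\mathcal F'}\chi_{j,y}\|$, where $\mathcal F'=1_\Omega\mathcal F$. Here $\|1_\Omega f\|^2\le\sup_\Omega\rho_j\le d^{o(1)}$.

Thus, uniformly in $j$ and $y$,
$$\|P_{\mathcal U}\tau_{j,y}\|\le\sqrt{\pi_r}+o(1)+d^{o(1)}\|P_{\mathcal F'}\chi_{j,y}\|.\tag{13}$$
The space $\mathcal F'$ has dimension at most $k$ and is the same for all classes.

#### Step 5: one small space cannot serve many classes

By (8), the Hermite expansion of $\chi$ starts at degree $r$ or higher:
$$\chi=\sum_{m\ge r}\theta_m\mathrm{He}_m/\sqrt{m!},\qquad \sum_m m\theta_m^2=\mathbb E\chi'(x)^2<\infty.$$
Let $K(t)=\sum_m\theta_m^2t^m$. On $[-1,1]$ we have $|K(t)|\le C|t|^r$ and $|K'(t)|\le C|t|^{r-1}$. Hermite orthogonality gives $\mathbb E[\chi(x_i)\chi(x_j)]=K(t_{ij})$ and $\mathbb E[\chi'(x_i)\chi'(x_j)]=K'(t_{ij})$.

For $y\perp w_i$ and $y'\perp w_j$, integrate by parts in direction $y$ and then in direction $y'$. This yields
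$$\langle\chi_{i,y},\chi_{j,y'}\rangle=(y^Ty')K(t_{ij})+(y^T\bar w_j)(y'^T\bar w_i)K'(t_{ij}).$$
The squares of these numbers, summed over $y$ and $y'$, total at most $2dK(t_{ij})^2+2K'(t_{ij})^2$. This is $O(d)$ for $i=j$. By (1), it is at most $d^{1-r+o(1)}$ for $i\ne j$. The Gram matrix $\Gamma$ of all the $\chi_{j,y}$ therefore satisfies
$$\|\Gamma\|^2\le O(Dd)+D^2d^{1-r+o(1)}.$$

The operator $\sum_{j,y}\chi_{j,y}\otimes\chi_{j,y}$ has the same nonzero eigenvalues as $\Gamma$. Its trace against a projection of rank at most $k$ is at most $\sqrt k\,\|\Gamma\|$. Hence
$$\frac1{Dd}\sum_j\sum_{y\perp w_j}\|P_{\mathcal F'}\chi_{j,y}\|^2\le d^{o(1)}\Big(\frac k{Dd}+\frac k{d^{r+1}}\Big)^{1/2}\le d^{-\varepsilon/2+o(1)}.\tag{14}$$

#### Combining the steps

By (13), (14) and Minkowski's inequality, the double sum in (12) is at most $(\pi_r+o(1))Dd$. Since $k=o(Dd)$, equation (11) gives $\|P_{\mathcal G}P_{\mathcal S}\|^2\le(\pi_r+o(1))Dd$. Now (10) gives $R\ge(1-o(1))/\pi_r$. None of the error bounds depends on the rule. ∎

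### 4.3 Proper spherical losses: proof of Theorem 1(d)

A proper loss satisfies the hypothesis of Theorem 2, so (6) holds. Differentiating that hypothesis gives
$$\sum_cp_c\nabla^2\ell_c=-\sum_cp_c\nabla\ell_c\,e_c^T,$$
and properness makes this matrix positive semidefinite.

Given $v>0$, take $z_1=z_2=\pm\sqrt{v(D-2)/2}$ and make all other coordinates equal. By (6), the quadratic form at $e_1-e_2$ is $2(a+bz_1)/Z$. Therefore
$$a(v)\ge|b(v)|\sqrt{v(D-2)/2}.\tag{15}$$

We now repeat Section 4.2 with $r=1$. By (6), we may define $\mathcal U_j$ using only the functions
$$f=(a+bz_j)\,\zeta^Th/Z,\qquad \zeta\in\mathbb R^d.$$
Equation (11) holds with $k\le d^2=o(Dd)$.

On $\Omega$, inequality (15) gives $f=(1+\eta)f_0$, where $f_0=a\,\zeta^Th/Z$ and $|\eta|=O(\sqrt{\log D/D})$. The functions $1_\Omega f_0$ that arise lie in one subspace $\mathcal F'$ of $L^2$, of dimension at most $d$, for all $j$. The third term in Step 4 is then at most
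$$d^{o(1)}\big(\|P_{\mathcal F'}\chi_{j,y}\|+D^{-1/2}\big).$$
So (13) holds for this $\mathcal F'$. Inequality (14) holds with $d$ in place of $k$ and $\varepsilon=1$. The conclusion follows as before. ∎

## 5 Comparison with sampling

A rule that also updates one random row escapes the lower bound. Draw $c'$ uniformly and independently, and use the pairwise logistic loss $\log(1+e^{o_{c'}-o_c})$ of [14, 15]. A step costs $O(d)$. We define the overhead as before, averaging also over $c'$.

**Proposition 3.** *In the same model, this loss has $\limsup_{d\to\infty}R\le C(1+\sigma)^3e^{\sigma^2/4}$ for an absolute constant $C$.*

*Proof.* Group the outcomes $(c,c')=(i,j)$ and $(j,i)$. The mean gradient vanishes. The mean Hessian and the gradient covariance are the same operator $J$, with
$$\langle\Delta,J\Delta\rangle=\frac1{D^2}\sum_{i<j}\mathbb E\Big[\frac{\rho_i\rho_j}{\rho_i+\rho_j}\big((\Delta_i-\Delta_j)^Th\big)^2\Big].$$
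The weight is Lipschitz in $(\rho_i,\rho_j)$. By Lemma 1 we may replace it, with $o(1)$ error in operator norm, by
$$\frac{e^{(o_i+o_j-\sigma^2)/2}}{2\cosh((o_i-o_j)/2)}.$$

The numerator has mean $e^{-\sigma^2/4+o(1)}$. It shifts $h$ along $w_i+w_j$, which is orthogonal to $w_i-w_j$. The denominator is even in $o_i-o_j$. Up to $o(1)$, the weighted second moment of $h$ therefore has least eigenvalue at least
$$e^{-\sigma^2/4}\min_{m\in\{0,2\}}\mathbb E\frac{x^m}{2\cosh(\sigma x/\sqrt2)}.$$
Restricting to $|x|\le1/(1+\sigma)$ bounds this below by $\beta=e^{-\sigma^2/4}/(C(1+\sigma)^3)$.

On $\Theta$ we have $\sum_{i<j}\|\Delta_i-\Delta_j\|^2=D\|\Delta\|^2$, so $J\succeq(\beta-o(1))I/D$. The estimator has asymptotic covariance $J^{-1}$, and $\operatorname{tr}F\le\mathbb E\|h\|^2=d$. Thus $NR\le Dd/(\beta-o(1))$. ∎

For fixed $r$, the overhead $1/\pi_r$ grows like $e^{\sigma^2}/\sigma^{2r-2}$. So for any fixed $\kappa<\alpha+1$ and sufficiently large $\sigma$, one sampled negative is asymptotically more efficient than every consistent rule with $d^\kappa$ shared directions.

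## 6 Conclusion and future work

In our model, the best consistent spherical loss has limiting overhead $e^{\sigma^2}/(1+\sigma^2)$. This improves on the known exponential loss by a factor $1+\sigma^2$. Within the mechanism of [1], no further gain is possible until the number of shared directions is nearly $d^3$ or nearly $Dd$.

These conclusions concern large samples and a fixed hidden representation. They do not cover losses that are inconsistent for the softmax, such as the Taylor softmax, which may work well on particular distributions or at moderate sample sizes. A finite-sample version that trades bias against variance remains open, as does the case of very unequal class frequencies.
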